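# TWO SHARP THRESHOLDS FOR VARIABLE SELECTION IN LARGE LINEAR MODELS WITH AN UNKNOWN ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a statistician who knows neither the correct submodel of a linear regression nor the error density can match, up to $o(n)$, the minimax squared-error risk of one who knows both. The design is fixed and has at most $\kappa n$ variables, where $\kappa<1$ for symmetric errors and $\kappa<1/2$ otherwise. The errors are i.i.d., centered and exponentially integrable. Their density ranges over a sufficiently large ball of smoothness $s$, measured by the $\chi^2$-distance between translates. We prove that the risk can be matched on all such designs if and only if $s>1/2$ and the logarithm of the permitted number of submodels is $o(\sqrt n)$. At either threshold there are examples, with leverages below any prescribed positive constant, in which every procedure loses any prescribed factor. In particular, with normal mixture errors one superfluous variable can raise the minimax risk by order $\sqrt n$.

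*Keywords and Phrases:* variable selection, adaptive estimation, Pitman estimator, phase transition

*AMS Subject Classification:* Primary 62J05, Secondary 62C20, 62G05

## 1. Introduction and Results

Let $Y=\mu+e$ be a vector of $n$ observations whose errors are independent with common density $f$. The mean lies in the span $V$ of $k$ given regression variables. More precisely, it lies in a subspace $V(p)\subset V$ of dimension $k(p)$, where $p$ belongs to a finite family $P_n$ that may include the full model. An estimate $\hat\mu$ incurs the loss $\|\hat\mu-\mu\|^2$. The statistician is told neither $p$ nor $f$. We determine when this costs nothing to first order, for arbitrary designs with $k$ proportional to $n$.

Härdle (1987), extending work on least squares by Shibata (1981) and Li (1987), considered both kinds of ignorance for small models. He fits each submodel with a working likelihood having score $\psi$ and approximates the risk by the squared bias plus $\gamma k(p)$, where $\gamma=E\psi^2/(E\psi')^2$. Each variable thus has a fixed price $\gamma$, which is lowest when the likelihood is correct. His leverage condition forces $k(p)^2/n\to0$. We shall see that for efficient estimation in large models no such fixed price exists.

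In fixed dimension the error density need not be known for efficiency (Stone, 1975; Bickel, 1982), and the best convex loss can be learned (Feng et al., 2024). In proportional dimension with Gaussian design, Bean et al. (2013) found the best convex loss for known log-concave $f$, and Bellec and Koriyama (2023) select among convex losses for unknown $f$. Baraud, Birgé and Sart (2017) allow general designs and model selection, with Hellinger-type risk bounds up to constant factors. Fan et al. (2023, 2026) treat the related problem of estimating the distribution of random coefficients on general designs. Here the benchmark is the exact minimax risk over all estimators, the design is arbitrary, and $f$ need not be log-concave.

Let $Q(p)$ be the orthogonal projection onto $V(p)^\perp$. If $\mu\in V(p)$, then $Q(p)e=Q(p)Y$ is observed. An oracle who knows $p$ and $f$ can therefore use Pitman's estimator $Y-E(e\mid Q(p)e)$, whose constant risk is
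$$R(f,p)=E\|e-E(e\mid Q(p)e)\|^2 .$$
This is the minimax risk over $V(p)$ (Girshick and Savage, 1951; see Lemma 1). For a class $\mathcal F$ of densities and $K\ge1$ put
$$\Delta_n(K)=\inf_{\hat\mu}\ \sup_{f\in\mathcal F}\ \sup_{p\in P_n}\ \sup_{\mu\in V(p)}\big\{E\|\hat\mu-\mu\|^2-K\,R(f,p)\big\}.$$

**Condition 1.** For some $0<s\le1$ and $B\ge2$, $f$ belongs to the class $\mathcal F(s,B)$ of densities with $\int xf(x)dx=0$, $\int\exp(|x|/B)f(x)dx\le B$ and
$$\int\frac{f(x-u)^2}{f(x)}\,dx\le\exp\{B(|u|^{2s}+u^2)\}\qquad\text{for all }u. \tag{1}$$

**Condition 2.** We have $k\le\kappa n$ for a fixed $\kappa>0$. Either $\kappa<1$ and $\mathcal F$ consists of the symmetric members of $\mathcal F(s,B)$, or $\kappa<1/2$ and $\mathcal F=\mathcal F(s,B)$.

Condition 2 serves only to identify $f$ from the residuals. The two thresholds appear in the next condition.

**Condition 3.** We have $s>1/2$ and $\log|P_n|=o(\sqrt n)$.

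**Theorem 1.** *Under Conditions 1–3, $\Delta_n(1)=o(n)$ for every sequence of designs. This is achieved by a randomized rule that chooses $\hat p$ by minimizing a score and returns a point of $V(\hat p)$.*

Neither half of Condition 3 can be relaxed. Below, the leverages of a design are the diagonal entries of the projection onto $V$.

**Theorem 2.** *Let $0<h<1$ and $K\ge1$. There are a symmetric finite normal mixture $f_0$ and constants $c,C>0$ with the following property. For all large $n$ there is an orthonormal design with leverages at most $h$, and with at most $C\sqrt n$ marked variables, such that $\Delta_n(K)\ge cn$ when $\mathcal F=\{f_0\}$ and $P_n$ consists of all submodels obtained by deleting marked variables.*

**Theorem 3.** *Let $0<h<1$ and $K\ge1$. There are $B,c>0$ with the following property. For all large $n$ there is a design with leverages at most $h$ such that $\Delta_n(K)\ge cn$ when $P_n$ contains only the full model and $\mathcal F$ consists of the symmetric members of $\mathcal F(1/2,B)$.*

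**Corollary.** *Assume Conditions 1 and 2, with $B$ larger than a constant depending on $\kappa$, and let $\lambda_n\ge0$. Then $\Delta_n(1)=o(n)$ for all sequences of designs and families with $\log|P_n|\le\lambda_n$ if and only if $s>1/2$ and $\lambda_n=o(\sqrt n)$.*

**Remark 1.** Applying Theorem 2 to Pitman's estimator for the full model gives $R(f_0,\text{full})\ge K\,R(f_0,\text{smallest})+cn$. Thus deleting $O(\sqrt n)$ variables divides the minimax risk by more than $K$. If they are deleted one at a time, some single deletion saves at least $(c/C)\sqrt n$. With normal errors every deletion saves exactly the error variance.

**Remark 2.** Let $s>1/2$, so that $f$ is bounded (Section 4). Given $Q(p)e$, the remaining $k(p)$ coordinates of $e$ have conditional entropy at least $-Cn$. Hence $R(f,p)\ge k(p)\exp\{-Cn/k(p)\}$. If $k(p)/n$ is bounded away from zero, Theorem 1 therefore bounds the ratio of the risks by $1+o(1)$.

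**Remark 3.** Theorem 1 is uninformative when $k=o(n)$, and we do not claim that its procedure is cheap to compute. The benchmark involves only submodels that contain $\mu$. Theorem 3 is a minimax statement, and its unfavourable densities vary with $n$.

Section 2 constructs the procedure and derives the theorems from five lemmas. Section 3 gives examples. Section 4 relates the procedure to other methods and estimates the kernel that replaces $\gamma$. Section 5 proves the remaining lemmas.

## 2. Proof of the Theorems

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The first lemma is the usual reduction by invariance.

**Lemma 1.** *Let $W,e$ be jointly distributed in $\mathbb R^n$ with $E\|e\|^2<\infty$. Let $U$ be a subspace and $Q_U$ the projection onto $U^\perp$. For every measurable $\varphi$,*
$$\sup_{u\in U}E\|\varphi(u+W)-e\|^2\ge E\|e-E(e\mid Q_UW)\|^2 .$$

### 2.1 The selection procedure

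Assume Conditions 1–3 and fix $0<\varepsilon<1$. Here and in the proofs of Lemmas 2–4, $C$ depends only on $s$ and $B$. Terms $o(\cdot)$ and $O(\cdot)$ are uniform in $f,p,\mu$ but may depend on $\varepsilon$.

Call a continuous, compactly supported function $\nu$ *good* for $f$ if
$$\sup_x|(\nu*f)(x)-xf(x)|<\varepsilon^7 .$$

**Lemma 2.** *There are a finite set $\mathcal N$ of continuous, compactly supported functions, not depending on $n$, and a statistic $\hat\nu\in\mathcal N$ that is good for $f$ with probability $1-o(1)$.*

Let $[-S,S]$ contain the supports of all $\nu\in\mathcal N$. By Condition 3 we can choose integers $t_n$ with
$$t_n=o(\sqrt n),\qquad n^{1/(2s+1)}\log^2n+\log|P_n|=o(t_n). \tag{2}$$

Define a law $\bar P$ on $\mathbb R^n$ as follows. Divide $[-2B\log n,2B\log n]$ into equal cells of length $b\asymp n^{-1/(2s+1)}$, and regard its complement as one more cell. Draw the cell probabilities uniformly from the simplex. Then draw $n$ independent values with these probabilities, uniformly within a bounded cell and with density proportional to $\exp(-|x|)$ in the outer cell.

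A *perturbation* adds a uniform variable on $[-S,S]$ to a uniformly chosen coordinate. Fix $p$, and let $q_i$ be the $i$th column of $Q=Q(p)$. Let $\bar g_t$ be the density on $V(p)^\perp$ of $Qv$, where $v$ is drawn from $\bar P$ and then receives $t$ independent perturbations. Write $[x]$ for $x$ clipped to $[-1/\varepsilon,1/\varepsilon]$, and put
$$(\mathcal K_ig)(r)=\int\nu(u)g(r-uq_i)\,du,\qquad \omega_i(r)=1\{Q_{ii}\ge\varepsilon^4\}\min\{1,(2-\varepsilon|r_i|)_+\},$$
$$G_i(r)=\frac{\omega_i(r)}{t_n}\sum_{t=1}^{t_n}\left[\frac{(\mathcal K_i\bar g_{t-1})(r)}{\bar g_t(r)}\right]. \tag{3}$$
Maxima over good $\nu$ always refer to the members of $\mathcal N$ that are good for $f$.

**Lemma 3.** *Let $r=Q(p)e$ and $\bar e(r)=E(e\mid r)$. Then*
$$E\max_{\nu\ \mathrm{good}}\|G(r)-\bar e(r)\|^2\le C\varepsilon n+o(n).$$

To choose $p$, draw independent $I_i\sim\text{Bernoulli}(t_n/n)$ and $U_i$ uniform on $[-S,S]$. With $\nu=\hat\nu$ set
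$$\tilde Y_i=Y_i+I_iU_i,\qquad T_i=2S(n/t_n)I_i\,\nu(U_i),$$
$$\hat e(p)=G(Q(p)\tilde Y),\qquad \hat\mu(p)=(I-Q(p))(\tilde Y-\hat e(p)).$$
Let $\hat p$ minimize the score
$$W_n(p)=\|\hat e(p)\|^2-2\langle T,\hat e(p)\rangle+\varepsilon^{-1/2}\|Q(p)(\tilde Y-\hat e(p))\|^2 ,$$
and put $\tilde e=\tilde Y-\mu$.

**Lemma 4.** *Uniformly in $\mu\in V$,* $\ E\max_{p\in P_n}|\langle T-\tilde e,\hat e(p)\rangle|\le C\varepsilon n+o(n)$.

**Proof of Theorem 1.** Let
$$L(p)=\|\tilde e-\hat e(p)\|^2+\varepsilon^{-1/2}\|Q(p)(\tilde Y-\hat e(p))\|^2 .$$
The triangle and Cauchy–Schwarz inequalities give $\|\hat\mu(p)-\mu\|^2\le(1+\sqrt\varepsilon)L(p)$ for every $p$. Moreover,
$$W_n(p)=L(p)-\|\tilde e\|^2-2\langle T-\tilde e,\hat e(p)\rangle .$$
By Lemma 4, $EL(\hat p)\le EL(p)+C\varepsilon n+o(n)$ for every $p$.

Now let $\mu\in V(p)$ and $\tilde r=Q(p)\tilde e$. Since $Q(p)\bar e(r)=r$, on the event that $\hat\nu$ is good we have
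$$L(p)\le(\|\tilde e-\bar e(\tilde r)\|+\Theta)^2+\varepsilon^{-1/2}\Theta^2,\qquad \Theta=\max_{\nu\ \mathrm{good}}\|G(\tilde r)-\bar e(\tilde r)\|. \tag{4}$$
With $e$ in place of $\tilde e$, the right side has $L^2$-norm $O(n)$. By Lemma 3 its mean is then at most $R(f,p)+C\sqrt\varepsilon\,n+o(n)$.

Let $\chi$ be the $\chi^2$-divergence of the law of $e_1+U_1$ from that of $e_1$. By (1) and convexity, $\chi=O(1)$. The $\chi^2$-divergence of the law of $\tilde e$ from that of $e$ is at most $\exp(\chi t_n^2/n)-1=o(1)$. Passing from $e$ to $\tilde e$ therefore changes the mean of the right side of (4) by $o(n)$.

The event that $\hat\nu$ is not good also contributes $o(n)$, because $L(p)\le(1+\varepsilon^{-1/2})(\|\tilde e\|+\sqrt n/\varepsilon)^2$. Altogether,
$$E\|\hat\mu(\hat p)-\mu\|^2\le R(f,p)+C\sqrt\varepsilon\,n+o(n).$$
Letting $\varepsilon$ tend to zero slowly with $n$ proves the theorem. ∎

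### 2.2 The lower bounds

Both lower bounds use designs that fall short, by order $\sqrt n$ nats, of the information needed to recover the errors accurately. The oracle has the missing information and the statistician does not.

Put $\alpha=h/2$ and $\delta=\frac14\exp(-24/\alpha)$. For a large even $M$ let
$$\Lambda=\{\pm1/M,\pm3/M,\dots,\pm(M-1)/M\},\qquad \tau=M^{-1-\alpha}.$$
Let $e^0=\xi+\tau Z\in\mathbb R^N$, where $\xi$ is uniform on $\Lambda^N$ and $Z$ is an independent standard normal vector. Let $f_0$ be the density of one coordinate of $e^0$. Let $A$ consist of the first $m$ rows of an independent, Haar distributed $O\in SO(N)$.

Write $\|v\|_N=\|v\|/\sqrt N$. For $e\in\mathbb R^N$ define a probability on $\Lambda^N$ by
$$\Pi(x)\propto\exp\{-\|Ax-Ae\|^2/2\tau^2\}.$$
For $e=e^0$ this is the posterior of $\xi$ given $(A,Ae)$. In this subsection and in the proof of Lemma 5, $C$ depends only on $\alpha$ and $M$, and $C_0$ is an absolute constant.

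**Lemma 5.** *Take first $M$, then $\ell$, then $N$ sufficiently large. There is an $m$ with $\alpha N/2\le N-m\le\alpha N$ such that the following hold for every random vector $e$ with $\|e-e^0\|\le1$.*

*(a) With probability at least $1-M^{-4}$, a list of $\lceil\exp(3\ell\sqrt N)\rceil$ independent draws from $\Pi$ contains an $x$ with $\|x-e\|_N\le4/M$.*

*(b) Let $y$ be further data, and let $\zeta\in\Lambda^N$ be random with $E\|\zeta-e\|_N^2\le2\tau^2$. Suppose the law of $(\zeta,A,Ae,y)$ has divergence at most $\ell\sqrt N/10$ from a reference law under which $\zeta$, given the other three variables, has distribution $\Pi$. Then every function $\hat e$ of $(A,Ae,y)$ satisfies $E\|\hat e-e\|^2\ge\delta^2N/32$.*

We also use a standard bound (Dasgupta and Gupta, 2003). If a fixed unit vector in a $d'$-dimensional space is projected onto a uniformly random $d$-dimensional subspace, then
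$$P\{\text{its squared length is not in }[d/2d',\,2d/d']\}\le2\exp(-d/12). \tag{5}$$
In particular, the leverages of $\ker A$ are all at most $2\alpha=h$ with probability $1-o(1)$.

**Proof of Theorem 2.** Take $N=n$ and $e=e^0$. The regression variables are the rows $o_{m+1},\dots,o_n$ of $O$, so that $V=\ker A$. Mark the first $J=\lceil\lambda^{-4/3}\sqrt n\rceil$ of them, where $\lambda$ is a small constant chosen after $\ell$.

Give the marked variables independent coefficients $\beta_j$. Each is $0$ with probability $\lambda$ and otherwise $N(0,v-\tau^2)$, where $v=\lambda^{-4/3}$. Let $p(\beta)$ delete the variables with $\beta_j=0$, and put $y_j=\beta_j+o_{m+j}'e$. Apply Lemma 1 to the span $U$ of the unmarked variables, with $W=e+\sum\beta_jo_{m+j}$ and $\varphi(Y)=Y-\hat\mu$. For each $O$ this gives
$$\Delta_n(K)\ge E\big\{\|e-E(e\mid O,Ae,y)\|^2-K\,R(f_0,p(\beta))\ \big|\ O\big\}. \tag{6}$$

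*The statistician.* Given $(O,\xi,Ae)$, the $y_j$ are independent with laws $(1-\lambda)N(a_j,v)+\lambda N(a_j,\tau^2)$, where $a_j=o_{m+j}'\xi$ and $Ea_j^2\le1$. For $a_j=0$, the divergence of this law from $N(0,v)$ is at most its $\chi^2$-divergence, which is at most $\lambda^2\sqrt v/\tau$. The shift adds $a_j^2/2v$. The total divergence from independent $N(0,v)$ variables is thus at most
$$J\lambda^{4/3}(1/\tau+1)\le C\sqrt n .$$
For $\ell\ge10C$, Lemma 5(b) applies with $\zeta=\xi$ and further data $(O,y)$. So the first term in (6) has mean at least $\delta^2n/32$.

*The oracle.* The oracle observes $Ae$ and $A_2e$, where the rows of $A_2$ are the deleted variables. With probability $1-o(1)$ there are at least $\lambda^{-1/3}\sqrt n/2$ of them. Let $\hat x$ minimize $\|A_2x-A_2e\|$ over the list of Lemma 5(a), and let $H$ be the projection onto $V$.

Given $A,e,\beta$ and the list, the row space of $A_2$ is uniformly distributed in $V$. For small $\lambda$, (5) and a union bound over the list show that
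$$\|H(\hat x-e)\|_N\le8/M$$
except with probability $M^{-4}+o(1)$. The estimate $(I-H)e+H\hat x$ of $e$ is available to the oracle, and always $\|\hat x-e\|_N\le1+\|e\|_N$. Since conditional expectation minimizes mean squared error, Cauchy–Schwarz gives $ER(f_0,p(\beta))\le C_0n/M^2$.

Because $\delta$ does not depend on $M$, we may assume $KC_0/M^2\le\delta^2/64$. The right side of (6) then has mean at least $\delta^2n/64$ and never exceeds $2n$. Hence it is at least $\delta^2n/128$ for some $O$ whose design has leverages at most $h$. ∎

**Proof of Theorem 3.** Take $N=\lfloor n/2\rfloor$. For a large constant $\Omega\ge1$, chosen after $\ell$, put $a^2=\Omega/\sqrt N$ and $J=\lceil\Omega^2\sqrt N\rceil$. For $\theta\in\{\pm1\}^J$ let $f_\theta=f_0+aw_\theta$, where
$$w_\theta(x)=\theta_j\sin(2\pi J|x|)\quad\text{for }(j-1)/J\le|x|\le j/J,\qquad w_\theta(x)=0\quad\text{for }|x|>1 .$$
For large $n$ these are symmetric densities with $f_0/2\le f_\theta\le2f_0$.

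For $f_0$ the integral in (1) is at most $\exp(u^2/\tau^2)$, by convexity. For $f_\theta$ it is therefore at most $8\exp(u^2/\tau^2)$. When $|u|\le1$ it is also at most
$$1+Cu^2+Ca^2\min(1,J^2u^2)\le1+C\Omega^3|u| .$$
So all $f_\theta$ lie in $\mathcal F(1/2,B)$ for some $B$ independent of $n$.

Let $X$ be an $(n-N)\times N$ matrix of independent $N(0,1/(NJ^2))$ entries, and set
$$V=\{(v,Xv):v\in\ker A\}.$$
The $i$th leverage is the maximum of $z_i^2/\|z\|^2$ over nonzero $z\in V$. It is bounded by the corresponding leverage of $\ker A$ in the first block, and by the squared norm of a row of $X$ in the second. Thus all leverages are at most $h$ with probability $1-o(1)$.

Draw $\theta$ uniformly, and then draw $e=(e^1,e^2)$ from $f_\theta^{\otimes n}$. The residual vector is equivalent to $(Ae^1,y)$, where $y=e^2-Xe^1$. By Lemma 1, for each design,
$$\Delta_n(K)\ge E\big\{\|e^1-E(e^1\mid A,X,Ae^1,y)\|^2-K\,R(f_\theta,\text{full})\ \big|\ A,X\big\}. \tag{7}$$
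The densities $f_\theta$ and $f_0$ agree outside $[-1,1]$ and give equal mass to each interval $[(j-1)/J,j/J]$. We can therefore couple $e^1$ with $e^0$ so that $\|e^1-e^0\|\le\sqrt N/J\le1$.

*The statistician.* Under the reference law, let $(e^1,y)$ have density $f_0^{\otimes n}$, independently of $(A,X)$. Let $c_j\le C/J$ be the integral of $w_\theta^2/f_0$ over the $j$th pair of intervals. Ingster's second moment calculation (see Ingster and Suslina, 2003) gives
$$D(E_\theta f_\theta^{\otimes n}\|f_0^{\otimes n})\le\log E_{\theta,\theta'}\Big(1+a^2\sum_j\theta_j\theta_j'c_j\Big)^n\le\sum_j\log\cosh(na^2c_j)\le\frac{Cn^2a^4}{J}\le C\sqrt N .$$
Passing from $e^2$ to $y$ adds $\sum_lE\log\{f_0(e^2_l)/f_0(y_l)\}$ to the divergence. Since $(\log f_0)''$ is bounded and $X$ is centered and independent of $e$, this is at most $CE\|Xe^1\|^2\le Cn/J^2\le C$.

Under both laws, draw $\zeta$ from the conditional distribution of $\xi$ given that $\xi+\tau Z$ equals $e^1$. Since $f_\theta\le2f_0$, we have $E\|\zeta-e^1\|_N^2\le2\tau^2$. For large $\ell$, Lemma 5(b) with further data $(X,y)$ shows that the first term in (7) has mean at least $\delta^2N/32$.

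*The oracle.* The oracle knows $\theta$. Let $\hat x$ maximize
$$\Psi(x)=\frac1{n-N}\sum_lw_\theta\big(y_l+(Xx)_l\big)$$
over the list of Lemma 5(a). Condition on $\theta,A,e^1$ and the list, and put $d=\|x-e^1\|_N$. The summands are then i.i.d. and bounded by one, with mean
$$O(1/J)+a\{\|w_\theta\|_2^2-\Gamma(d)\},\qquad \Gamma(d)=\tfrac12E\|w_\theta(\cdot+dZ_0/J)-w_\theta\|_2^2,$$
where $Z_0$ is standard normal. The $O(1/J)$ term comes from integrating $f_0$ against translates of $w_\theta$, whose primitive is bounded by $1/J$.

By Plancherel's theorem $\Gamma$ is nondecreasing. From $\|w_\theta'\|_2=2\pi J$ we get $\Gamma(d)\le20d^2$. Integrating over half of each interval gives, for $|u|\le1/2$,
$$\|w_\theta(\cdot+u/J)-w_\theta\|_2^2\ge2\sin^2(\pi u)\ge8u^2 .$$
As $E(Z_0^2;|Z_0|\le1/2)>0.03$, it follows that $\Gamma(d)\ge\min(d,1)^2/10$.

By Hoeffding's inequality, $\Psi(x)$ is within $a/M^2$ of its mean except with probability $2\exp(-\Omega\sqrt N/2M^4)$. For large $\Omega$ this holds simultaneously over the list with probability $1-o(1)$. Note that $1/J=o(a)$. If the list contains a point with $d\le4/M$, the maximizer therefore has $\Gamma(d)\le323/M^2$, and so $d\le60/M$.

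Estimate $e$ by $(\hat x,y)$. The second block contributes $E\|Xe^1\|^2\le C$. As before, $ER(f_\theta,\text{full})\le C_0N/M^2$, and we conclude as in Theorem 2. ∎

**Proof of the Corollary.** Sufficiency is Theorem 1. For necessity take $h=\kappa$ and $K=1$, noting that leverages at most $\kappa$ imply $k\le\kappa n$. If $s\le1/2$, use Theorem 3 and the inclusion $\mathcal F(1/2,B)\subset\mathcal F(s,2B)$. If $\lambda_n\ge c\sqrt n$ along a subsequence, apply Theorem 2 to the first $\lfloor c'n\rfloor$ observations, with $c'>0$ small, and let all regressors vanish on the others. When $f_0$ is known, those other observations carry no information. ∎

## 3. Examples

**Example 1.** For $N(0,\sigma^2)$ the integral in (1) equals $\exp(u^2/\sigma^2)$. By convexity, every centered finite normal mixture satisfies Condition 1 with $s=1$. This includes contaminated normal laws and the density $f_0$ of Theorem 2.

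**Example 2.** Suppose $|\log f(x+u)-\log f(x)|\le d(u)=C(|u|^s+|u|)$. The integral in (1) is then at most $1+(\exp d(u)-1)^2\le\exp(3d(u)^2)$. So the Laplace, logistic and Huber densities satisfy Condition 1 with $s=1$. Multiplying one of them by $\exp w$, with $w$ even, bounded and Hölder of order $s$, and normalizing gives an example of smoothness $s$.

**Example 3.** The second half of Condition 3 holds for every nested family, such as polynomial or trigonometric regression of any order up to $\kappa n$. It also holds for all subsets of $o(\sqrt n)$ doubtful variables, and for all ways of deleting $o(\sqrt n/\log n)$ variables from the full model.

## 4. Other methods and estimation of $\nu$

For normal errors $xf=-\sigma^2f'$, so convolution with $\nu$ acts as a derivative. The ratio in (3) is then a version of Tweedie's formula. Such formulas for other known error laws are given by Raphan and Simoncelli (2011). The term $\langle T,\hat e(p)\rangle$ uses added noise to estimate a covariance, as in Breiman's (1992) little bootstrap. It takes the place of the dimension penalty in Mallows' $C_p$ and in Härdle's score.

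The kernel $\nu$ need only be estimated roughly. We use residual cumulants, following Anscombe (1961).

We first record some properties of $\mathcal F$. By (1),
$$\|\sqrt{f(\cdot-u)}-\sqrt f\|_2^2\le D(f(\cdot-u)\|f)\le B(|u|^{2s}+u^2), \tag{8}$$
and $f>0$ almost everywhere. For $s>1/2$, the Besov embedding $B^s_{2,\infty}\subset C^{s-1/2}$ makes the functions $\sqrt f$ uniformly bounded and uniformly Hölder. Together with the exponential moment this gives $f(x)\le C\exp(-|x|/C)$. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal F$ is compact for the norm $\sup_x(1+|x|)|f(x)|$.

**Proof of Lemma 2.** The characteristic function of $f$ is analytic near the real line, so its real zeros are isolated. A finite measure that annihilates every $\nu*f$ therefore has zero Fourier transform. By the Hahn–Banach theorem the functions $\nu*f$ are dense in $C_0(\mathbb R)$, so each $f$ has a good $\nu$.

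Goodness is an open condition on $f$. Compactness thus provides a finite set $\mathcal N$ and a radius such that each ball of that radius in $\mathcal F$ has a common good $\nu\in\mathcal N$. The cumulants $c_j(f)$ are continuous on $\mathcal F$ and determine $f$. By compactness again, it suffices to estimate each $c_j(f)$ consistently, uniformly in $f$.

Let $Q$ project onto $V^\perp$, and put $r=QY=Qe$ and $\hat m_j=n^{-1}\sum_ir_i^j$. Write $Q^{(j)}$ for the entrywise $j$th power of $Q$. By Schur's product theorem it is positive semidefinite with norm at most one.

The joint cumulant of $a$ copies of $r_i$ and $b$ copies of $r_l$ is $c_{a+b}\sum_tQ_{it}^aQ_{lt}^b$. It is bounded by $|c_{a+b}|$. For $a,b\ge1$ it is an entry of $c_{a+b}Q^{(a)}Q^{(b)}$, so its absolute values sum over $(i,l)$ to $O(n^{3/2})$. Each term in the cumulant expansion of $\mathrm{Cov}(r_i^j,r_l^j)$ contains such a factor. Hence $\mathrm{Var}\,\hat m_j=O(n^{-1/2})$.

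Next, $E\hat m_j$ equals $b_jc_j$ plus a polynomial in lower cumulants with known bounded coefficients, where $b_j=n^{-1}\mathbf 1'Q^{(j)}\mathbf 1$. We can solve recursively for the $c_j$ once the $b_j$ are bounded away from zero. For even $j$,
$$b_j\ge n^{-1}\sum_iQ_{ii}^j\ge(1-\kappa)^j .$$
This settles the symmetric case.

For odd $j\ge3$ and $\kappa<1/2$, put $\eta=(1/2-\kappa)/2$ and $\mathcal I=\{i:Q_{ii}\ge1/2+\eta\}$. Since $\mathrm{tr}\,Q\ge(1-\kappa)n$, we have $|\mathcal I|\ge\eta n$. For $i\in\mathcal I$,
$$\sum_lQ_{il}^j\ge Q_{ii}^j-\{Q_{ii}(1-Q_{ii})\}^{j/2}\ge(1/2+\eta)^j-2^{-j}=:\eta_j>0 .$$
Cauchy–Schwarz for the form $Q^{(j)}$ gives $(\eta_j|\mathcal I|)^2\le|\mathcal I|\,nb_j$. Thus $b_j\ge\eta\eta_j^2$. ∎

## 5. Proofs

**Proof of Lemma 1.** Let $u\sim N(0,t(I-Q_U))$ be independent of $(W,e)$. The supremum is at least $E\|e-E(e\mid u+W)\|^2$. Observing $u+W$ amounts to observing $Q_UW$ and $u'=u+(I-Q_U)W$. As $t\to\infty$, the total variation distance between the laws of $(W,e,u')$ and $(W,e,u)$ tends to zero. This proves the claim for bounded $e$. The general case follows by truncation, since the root minimum mean squared error is 1-Lipschitz in $e\in L^2$. ∎

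**Proof of Lemma 3.**

*Step 1: the divergence from $\bar P$.* There are $J=O(b^{-1}\log n)$ cells. Under $\bar P$, every sequence of cell labels has at least $(n+1)^{-J}$ times its probability under $f$. The labels thus contribute at most $J\log(n+1)$ to $D(f^{\otimes n}\|\bar P)$.

Let $f_b$ be the cellwise average of $f$. The function $x\log(x/y)-x+y$ is nonnegative and convex in $y$. By (8), the bounded cells therefore contribute, per observation,
$$\int_{|x|\le 2B\log n} f\log(f/f_b)\le b^{-1}\int_{-b}^bD(f\|f(\cdot+u))\,du\le4Bb^{2s}.$$
The outer cell has probability at most $Bn^{-2}$ and $f$ is bounded, so this cell contributes $O(1/n)$ per observation. By (2),
$$D(f^{\otimes n}\|\bar P)\le Cn^{1/(2s+1)}\log^2n=o(t_n). \tag{9}$$

*Step 2: replacing $\bar P$ by the true law.* This step is a discrete analogue of Verdú's (2010) relation between divergence and mismatched estimation. Define $g_t$ like $\bar g_t$, but starting from $f^{\otimes n}$.

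For $t\le t_n$ the perturbed coordinates are distinct with probability $1-o(1)$. Given this event, the likelihood ratio of the perturbed error vector has second moment
$$E(1+\chi)^{|\mathcal I\cap\mathcal I'|}\le\exp(\chi t^2/n),$$
where $\mathcal I,\mathcal I'$ are independent random $t$-subsets of $\{1,\dots,n\}$. Hence
$$\max_{t\le t_n}\|g_t-g_0\|_1=o(1). \tag{10}$$

Let $D_t=D(g_t\|\bar g_t)$. Given the residual $r$ after $t$ perturbations, the location and size $(i,u)$ of the last one have density
$$g_{t-1}(r-uq_i)/\{2Sn\,g_t(r)\},\qquad |u|\le S .$$
The same formula holds with bars. The two joint laws of $(r,i,u)$ have divergence $D_{t-1}$. By the chain rule, the two conditional laws of $(i,u)$ have mean divergence $D_{t-1}-D_t$. Pinsker's inequality yields
$$\sum_i\int\left|\frac{\mathcal K_ig_{t-1}}{g_t}-\frac{\mathcal K_i\bar g_{t-1}}{\bar g_t}\right|g_t\le2Sn\|\nu\|_\infty\sqrt{2(D_{t-1}-D_t)} .$$
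The average of the right side over $t\le t_n$ is $O(n\sqrt{D_0/t_n})$, which is $o(n)$ by (9).

Put $N_i=\mathcal K_ig_0/g_0$. For $y,y'>0$, clipping satisfies
$$y\,\big|[x/y]-[x'/y']\big|\le|x-x'|+2|y-y'|/\varepsilon .$$
Also $\|\mathcal K_i(g_{t-1}-g_0)\|_1\le\|\nu\|_1\|g_{t-1}-g_0\|_1$. After clipping, (10) therefore lets us replace $g_{t-1}$ and $g_t$ by $g_0$. Clipped quantities are bounded, so for each $\nu\in\mathcal N$,
$$\sum_iE\Big([N_i(r)]-t_n^{-1}\sum_t\big[(\mathcal K_i\bar g_{t-1})(r)/\bar g_t(r)\big]\Big)^2=o(n). \tag{11}$$

*Step 3: coordinates with $Q_{ii}\ge\varepsilon^4$.* Integration against a test function shows that $N_i(r)=E\{(\nu*f)(e_i)/f(e_i)\mid r\}$. For every good $\nu$, then,
$$\omega_i(r)|N_i(r)-\bar e_i(r)|\le\varepsilon^7E\{\omega_i(r)/f(e_i)\mid r\}.$$
Given the other errors, $\omega_i(r)\ne0$ confines $e_i$ to an interval of length at most $4/(\varepsilon Q_{ii})\le4\varepsilon^{-5}$. So the right side has mean at most $4\varepsilon^2$, and
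$$E\max_{\nu\ \mathrm{good}}\omega_i^2([N_i]-[\bar e_i])^2\le8\varepsilon. \tag{12}$$
Moreover, $\omega_i[\bar e_i]=\bar e_i$ unless $|r_i|$ or $|\bar e_i|$ exceeds $1/\varepsilon$, which has probability at most $C\varepsilon^2$. Since $E\bar e_i^4\le C$,
$$E(\omega_i[\bar e_i]-\bar e_i)^2\le C\varepsilon. \tag{13}$$

*Step 4: the remaining coordinates.* Let $\eta=\varepsilon^4$ and $H=\{i:Q_{ii}<\eta\}$, and let $L$ be the complement of $H$. On $H$ we have $G_i=0$, so we must show that $\bar e_H$ is small.

Choose an orthonormal basis $(w^j)$ of $V(p)^\perp$ that diagonalizes the form $\|w_H\|^2$, with eigenvalues $\lambda_j$. Then $\sum\lambda_j\le\eta n$, the vectors $w^j_H$ are orthogonal, and so are the $w^j_L$. Put
$$z=\sum_{\lambda_j\le1/2}\frac{\langle w_H^j,e_H\rangle}{1-\lambda_j}\,w_L^j,\qquad\text{so that}\quad E\|z\|^2\le C\eta n .$$
Let $F$ be the matrix whose orthonormal rows are the $w^j_H/\sqrt{\lambda_j}$ with $\lambda_j>1/2$. It has $d\le2\eta n$ rows. The inner product $\langle w^j_L,e_L+z\rangle$ equals $\langle w^j,e\rangle$ if $\lambda_j\le1/2$, and $\langle w^j_L,e_L\rangle$ otherwise. Hence $r$ is a function of $(e_L+z,Fe_H)$.

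Write $I$ for mutual information and $\mathrm{Ent}$ for differential entropy. By (8) and Jensen's inequality,
$$I(e_H;e_L+z)\le B\sum_lE(|z_l|^{2s}+z_l^2)\le Cn\eta^s .$$
Fix $x$, and let $\sigma=(1\{e_i>x\})_{i\in H}$. The inequality of Zamir and Feder (1993), in the form given by Rioul (2011), states that
$$\mathrm{Ent}(Fv)\ge\sum_i(F'F)_{ii}\,\mathrm{Ent}(v_i)$$
when $F$ has orthonormal rows and the $v_i$ are independent with finite variances and entropies. Applied conditionally on $\sigma$, it gives $\mathrm{Ent}(Fe_H\mid\sigma)\ge-d\log(2\|f\|_\infty)$. The Gaussian bound gives $\mathrm{Ent}(Fe_H)\le Cd$. Since the $\sigma_i$ are independent,
$$\sum_{i\in H}I(\sigma_i;r)\le I(\sigma;r)\le I(\sigma;Fe_H)+I(e_H;e_L+z)\le Cn\eta^s .$$
By Pinsker's inequality and the exponential moment,
$$\sum_{i\in H}E\{P(e_i>x\mid r)-P(e_i>x)\}^2\le Cn\min\{\eta^s,\exp(-|x|/B)\}.$$
The expression in braces on the left integrates over $x$ to $\bar e_i$. Minkowski's inequality now yields $E\|\bar e_H\|^2\le Cn\eta^{s/2}\le C\varepsilon n$. Together with (11)–(13), this proves the lemma. ∎

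**Proof of Lemma 4.** First fix $\nu\in\mathcal N$, and let $\tilde f$ be the density of $\tilde e_i$. Given $\tilde e$, the vectors $\hat e(p)$ are fixed, with entries bounded by $1/\varepsilon$. The $T_i$ are conditionally independent with means
$$\bar T_i=(\nu*f)(\tilde e_i)/\tilde f(\tilde e_i).$$
Also $|T_i|=O(n/t_n)$ and $ET_i^2=O(n/t_n)$. Bernstein's inequality, applied conditionally, gives
$$E\max_p|\langle T-\bar T,\hat e(p)\rangle|=O\Big(n\sqrt{\log(2|P_n|)/t_n}+n\log(2|P_n|)/t_n\Big)=o(n).$$
This remains true after maximizing over the finite set $\mathcal N$.

It remains to bound $\langle\bar T-\tilde e,\hat e(p)\rangle$. By (1) and $\tilde f\ge f/2$, we have $E\bar T_i^2=O(1)$ for each $\nu$. So the event that $\hat\nu$ is not good contributes $o(n)$. Outside that event the inner product is at most $\Phi_p(\tilde e)/\varepsilon$ in absolute value, where
$$\Phi_p(v)=\sum_i\beta(v_i)\,\omega_i\big(Q(p)(\mu+v)\big),\qquad \beta(x)=\max_{\nu\ \mathrm{good}}\frac{|(\nu*f)(x)-x\tilde f(x)|}{\tilde f(x)} .$$
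For large $n$ we have $\beta\le2\varepsilon^7/\tilde f$. The interval argument of Step 3 then gives $E\Phi_p(\tilde e)\le8\varepsilon^2n$, whether or not $\mu\in V(p)$.

To make this uniform in $p$, put $\Sigma(v)=\sum_i\{\beta(v_i)^2+v_i^4\}$, so that $E\Sigma(\tilde e)=O(n)$. By Markov's inequality, $\tilde e$ lies with probability at least $1/2$ in the set
$$\mathcal A_p=\{v:\Phi_p(v)\le32\varepsilon^2n,\ \Sigma(v)\le4E\Sigma(\tilde e)\}.$$
By concentration in the Hamming metric (McDiarmid, 1989), $\tilde e$ is within Hamming distance $n^{3/4}$ of every $\mathcal A_p$, except with probability $2|P_n|\exp(-\sqrt n/2)=o(1)$. This exceptional event contributes $o(n)$, since $\Phi_p\le(n\Sigma)^{1/2}$.

Suppose $v\in\mathcal A_p$ differs from $\tilde e$ in at most $n^{3/4}$ places. As $\omega_i$ is 1-Lipschitz in $r_i$,
$$\Phi_p(\tilde e)\le\Phi_p(v)+\Sigma(\tilde e)^{1/2}\big(n^{3/8}+\|\tilde e-v\|\big),\qquad \|\tilde e-v\|\le n^{3/16}\big(\Sigma(\tilde e)^{1/4}+\Sigma(v)^{1/4}\big).$$
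The excess over $32\varepsilon^2n$ is thus bounded, for all $p$ at once, by a variable with mean $O(n^{15/16})$. Hence $E\max_p\Phi_p(\tilde e)\le32\varepsilon^2n+o(n)$. ∎

**Proof of Lemma 5.** Jumps of the Bayes risk as a function of the limiting ratio $m/N$ are known in random linear estimation (Reeves and Pfister, 2019). We need to control such a jump on the scale $\sqrt N$, the scale of channel dispersion (Polyanskiy, Poor and Verdú, 2010). Step 1 is a first moment argument of the kind used by Gamarnik and Zadik (2022).

Let $\mathcal B(v,d)$ be the ball of center $v$ and radius $d$ for $\|\cdot\|_N$. Put
$$m_0=\Big\lfloor\frac{N(\log M-7)}{\log(1/\tau)}\Big\rfloor,\qquad m_1=\Big\lceil\frac{N(\log M+6)}{\log(1/\tau)}\Big\rceil .$$
For large $M$ and $N$, every $m\in[m_0,m_1]$ satisfies $\alpha N/2\le N-m\le\alpha N$, and
$$\exp(7N)\le M^N\tau^{m_0}\le\exp(8N),\qquad M^N\tau^{m_1}\le\exp(-6N).$$
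In Steps 1–3 we take $e=e^0$. With probability $1-o(1)$ we then have $\|e-\xi\|_N\le2\tau\le1/M\le\delta/2$.

*Step 1: little posterior mass lies at intermediate distances.* Condition on $\xi$ and put $z=x-\xi\ne0$. The density of $Az/\|z\|$ on $\mathbb R^m$ is at most $(N/2\pi)^{m/2}$. Integrating over $Z$ and then over $A$,
$$E\,\Pi(x)\le E\{\Pi(x)/\Pi(\xi)\}^{1/2}=E\exp(-\|Az\|^2/8\tau^2)\le(2\tau/\|z\|_N)^m .$$
By comparison of volumes, a ball of radius $d\ge1/M$ contains at most $(5dM)^N$ points of $\Lambda^N$. The shell $d/2<\|x-\xi\|_N\le d$ therefore has expected mass at most
$$20^NM^N\tau^md^{\,N-m}.$$
This is at most $\exp(-N)$ if $m_0\le m\le m_1$ and $d\le4\delta$, and also if $m=m_1$ and $d\le4$. Sum over $d=2/M,4/M,\dots$ and apply Markov's inequality. For each $m\in[m_0,m_1]$, with probability $1-o(1)$,
$$\Pi\big(\mathcal B(\xi,2\delta)\setminus\mathcal B(\xi,1/M)\big)\le\exp(-N/2). \tag{14}$$
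For $m=m_1$ we also obtain $\Pi(\mathcal B(e,2/M))\to1$ in probability.

*Step 2: the case $m=m_0$.* Let $g$ be the density of $Ae$ given $A$. With probability $1-o(1)$, $Ae$ lies in the Euclidean ball of radius $2\sqrt N$, whose volume is at most $(2\pi)^{m/2}\exp(2N)$. Hence $g(Ae)\ge(2\pi)^{-m/2}\exp(-3N)$ with probability $1-o(1)$. Bayes' formula then gives
$$\max_x\Pi(x)\le\exp(3N)/(M^N\tau^m)\le\exp(-4N).$$
The ball $\mathcal B(e,3/M)$ contains at most $15^N$ points, so its mass is at most $\exp(-N)$.

*Step 3: choice of $m$.* Define
$$\Xi_m=-\log\sum_x\Pi(x)\exp\{-N(\|x-e\|_N-2/M)_+\}\ge0 .$$
Then
$$\Pi(\mathcal B(e,2/M))\le\exp(-\Xi_m)\le\Pi(\mathcal B(e,3/M))+\exp(-N/M). \tag{15}$$

We claim that $\mathrm{Var}\,\Xi_m\le CN$. The factor $\exp(-\|Ae\|^2/2\tau^2)$ cancels from $\Pi$, so each $\log\Pi(x)$ is $C\sqrt N$-Lipschitz in $e$. The same then holds for $\Xi_m$. As a function of $O$, $\Xi_m$ is $C(N+\|e\|^2)$-Lipschitz for the Hilbert–Schmidt norm.

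Haar measure on $SO(N)$ has Poincaré constant $O(1/N)$ (Meckes, 2019, Chapter 5). The function $-2\tau^2\log f_0(x)$ differs by a bounded amount from the strongly convex function $x^2-2(1-1/M)\sqrt{x^2+4}$. So $f_0$ satisfies a Poincaré inequality as well (Bakry, Gentil and Ledoux, 2014, Chapter 4). Tensorization proves the claim.

Next, $\Xi_m$ is the difference of the logarithms of two sums of the form $\sum_xa(x,e)\exp\{-\|A(x-e)\|^2/2\tau^2\}$, with $a>0$ not depending on $A$. Adding a row $o$ to $A$ decreases each logarithm. By Jensen's inequality, the decrease is at most a weighted average of $(o'(x-e))^2/2\tau^2$, with weights not involving $o$. Given $(A,e)$, the row $o$ is uniform on the unit sphere of a space of dimension at least $\alpha N/2$. Hence $|E\Xi_{m+1}-E\Xi_m|\le C$.

By Step 2 and (15), $E\Xi_{m_0}\ge N/2M$. By Step 1, $\Xi_{m_1}\to0$ in probability, so the variance bound gives $E\Xi_{m_1}\le C\sqrt N$. For large $\ell$, some $m\in[m_0,m_1]$ therefore satisfies $|E\Xi_m-\ell\sqrt N|\le C$. For this $m$, Chebyshev's inequality gives
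$$P\{|\Xi_m-\ell\sqrt N|>\ell\sqrt N/4\}\le C/\ell^2. \tag{16}$$

*Step 4: conclusion.* Now allow $\|e-e^0\|\le1$. This changes each $\Pi(x)$ by a factor of at most $\exp(C\sqrt N)$, and it moves the centers of the balls by at most $N^{-1/2}$. By (14)–(16), for large $\ell$ and $N$, with probability at least $1-M^{-4}/2$,
$$\Pi(\mathcal B(e,4/M))\ge\exp(-2\ell\sqrt N),\qquad \Pi(\mathcal B(e,\delta))\le\exp(-\ell\sqrt N/2). \tag{17}$$
The first inequality implies (a).

For (b), let $\mathcal E$ be the event that $\mathcal B(\hat e,\delta/2)$ contains $\zeta$ and has $\Pi$-mass at most $\exp(-\ell\sqrt N/2)$. Under the reference law, $\mathcal E$ has probability at most $\exp(-\ell\sqrt N/2)$. Under the actual law, data processing therefore gives
$$P(\mathcal E)\le\frac{\ell\sqrt N/10+\log2}{\ell\sqrt N/2}\le\frac14 .$$
The event $\mathcal E$ occurs whenever (17) holds and both $\hat e$ and $\zeta$ lie in $\mathcal B(e,\delta/4)$. Consequently,
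$$P\{\|\hat e-e\|_N\le\delta/4\}\le\tfrac14+32\tau^2/\delta^2+M^{-4}\le\tfrac12,$$
which proves (b). ∎
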